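# Prefix Parity and the Speed of First-Token Attraction in Mamba Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

In the continuous-depth Mamba model with gates shared across channels, tokens are known to split into two clusters, one at the first token and one at its antipode. We ask which cluster a given token joins. For wide models with weakly varying gates and random prompts, the answer is a parity: token $l$ ends at the antipode exactly when an odd number of the initial interactions between *consecutive* tokens, up to position $l$, are negative. We prove this for short prompts at every decay rate. When the previous token outweighs all older ones combined, we prove it for prompts of polynomial length and also find when each token arrives. After a plateau that is logarithmic in the width, alignment with the first token spreads as a sharp front with an explicit speed. No positivity condition is imposed on the prompt.

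## 1 Introduction

Selective state space models such as Mamba [4, 8] replace attention by a gated linear recurrence. Unrolling the recurrence gives a hidden attention matrix [1]. Unlike softmax weights, its entries decay with distance and can be negative.

Token dynamics describes what repeated layers do to a prompt. Under causal softmax attention with identity values, almost every prompt collapses onto its first token $x_1$ [10]. For Mamba with shared gates, Nguyen et al. [12] proved, under conditions recalled below, that $x_l(t)\to s_lx_1$ for some signs $s_l\in\{\pm1\}$.

These signs are all that the limit retains about the tokens after the first. **What function of the prompt are they?** A natural guess is that each token moves toward whichever of $\pm x_1$ initially attracts it. This is correct for two tokens. We show that in the basic wide model it is no better than a coin toss from the third token onward.

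### 1.1 Our Contributions

- We identify the signs. With high probability, $s_l$ is the product of the signs of the first $l-1$ interactions between neighbors (Theorem 3.2). For three tokens we find the exact order of the error probability (Proposition 3.3).
- We determine, to leading order and with explicit constants, the depth at which each token turns from orthogonal to $x_1$ to parallel to it (Theorem 3.4). The best previous result is a sufficient depth linear in the length, under a positivity condition on the interactions [3].
- We deduce that resampling one token reverses the limits of all later tokens with probability close to $1/2$, although every layer forgets exponentially (Corollary 4.1).

**Random prompts lie outside the positive regime.** The results that identify signs in [3, 12] assume that all pairwise interactions are positive, possibly after reflecting some tokens. For $L$ random tokens and the identity input-output matrix, such reflections exist with probability tending to $2^{-(L-1)(L-2)/2}$ as the width grows. A typical prompt therefore contains conflicts that the dynamics must resolve.

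**Our approach.** We reflect the tokens according to the predicted parity and show that the dynamics makes them almost nonnegatively correlated. The difficulty is that the remaining errors must be controlled up to a depth proportional to $L$, where Grönwall's inequality is useless. We combine a renewal inequality, which keeps neighbors aligned, with a comparison of the $\ell^1$ and $\ell^2$ norms, which limits the amplification of errors to $O(\sqrt L)$.

**Organization.** Section 2 introduces the model, Section 3 states the results, and Section 4 gives an application. Appendix A discusses earlier work and Appendix B contains the proofs.

## 2 Mamba Dynamics with Random Prompts

### 2.1 Background – The Flow on the Sphere

We use the model of [12] in which all channels share a decay rate $a>0$ and a step size $\Delta(x)=\ln(1+e^{\alpha\cdot x})$. Let $S=S_C^\top S_B\in\mathbb R^{D\times D}$ be the input-output matrix, and let $\mathbf P_xy=y-\langle x,y\rangle x$. The tokens $x_1,\dots,x_L\in\mathbb S^{D-1}$ evolve in depth $t$ by

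$$
\dot x_l=\sum_{k<l}a_{lk}\,(x_l^\top Sx_k)\,\mathbf P_{x_l}x_k,
\qquad
a_{lk}=\Delta(x_k)\exp\Big(-a\sum_{i=k+1}^l\Delta(x_i)\Big).
\tag{1}
$$

The first token is constant. The reduced equation in [12] has the prefactor $\Delta(x_l)$ in place of $\Delta(x_k)$, and our proofs cover both versions.

Theorem 3.6 of [12] states that if $S$ is symmetric and $x_1^\top Sx_1>0$, then for almost every choice of the other tokens, each converges exponentially to $\pm x_1$. Our proofs do not use this theorem.

### 2.2 The Wide Regime

The initial tokens are independent and uniform on $\mathbb S^{D-1}$, as in the simulations of [12]. We fix $a>0$ and $\chi\in(0,1]$, and consider any sequence of parameters $(D,L,S,\alpha)$ such that

$$
\operatorname{tr}S>0,\qquad
\varepsilon:=\frac{\|S\|_F}{\operatorname{tr}S}\to0,\qquad
|\alpha|\le\varepsilon^{\chi}\sqrt D.
\tag{2}
$$

The matrix $S$ need not be symmetric, definite or invertible. For $S=I$ we have $\varepsilon=D^{-1/2}$, and for an orthogonal projection of rank $r$ we have $\varepsilon=r^{-1/2}$. Since $\varepsilon\ge D^{-1/2}$ always holds, bounded gate vectors are allowed with $\chi=1/2$.

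In this regime the step sizes stay close to $\ln2$. The forgetting factor per position and the strength of the neighbor interaction are then close to

$$
\lambda=2^{-a},\qquad \omega=\lambda\ln2\cdot\frac{\operatorname{tr}S}{D}.
$$

## 3 Theoretical Results for Wide Mamba Dynamics

Our results make the following picture precise.

**Observation 3.1.** (i) Each token takes its orientation from its predecessor, so the signs multiply along the prompt. (ii) The direction of the first token is relayed from position to position at constant speed.

### 3.1 The Limiting Signs Are Prefix Parities

Define

$$
\sigma_1=1,\qquad
\sigma_l=\prod_{k=2}^{l}\operatorname{sign}\big(x_k(0)^\top Sx_{k-1}(0)\big).
$$

**Theorem 3.2 (Parity law).** *There is $c=c(a,\chi)>0$ with the following property. Assume (2) and one of the conditions*

*(i) $a>1$ and $L\le\varepsilon^{-c}$;*

*(ii) $a>0$ and $L\le c\,\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$.*

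*Then, with probability tending to one,*

$$
\lim_{t\to\infty}x_l(t)=\sigma_l\,x_1\qquad\text{for every }l\le L,
$$

*and the convergence is exponential.*

The condition $a>1$ is equivalent to $\lambda>\lambda^2+\lambda^3+\cdots$. It says that the previous token has more weight than all older tokens together.

The next result shows that forgetting governs the accuracy of the law. Here $\asymp$ means equality up to positive factors that depend only on $a$.

**Proposition 3.3 (Error probability for three tokens).** *Let $S=I$, $\alpha=0$, $L=3$ and $a>0$. As $D\to\infty$,*

$$
\mathbb P(s_3\ne\sigma_3)\asymp D^{-(1-\lambda)/2}.
$$

### 3.2 The Attraction Travels as a Sharp Front

Set

$$
T_l=\frac1\omega\Big(\ln\frac1\varepsilon+(1-\lambda)^2\,l\Big).
$$

**Theorem 3.4 (Arrival depth).** *Assume (2) and condition (i) of Theorem 3.2. Fix $\theta\in(0,1)$. With probability tending to one, simultaneously for all $2\le l\le L$,*

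$$
\begin{aligned}
|\langle x_l(t),x_1\rangle|&\le\theta &&\text{for }0\le t\le T_l-\theta T_L,\\
|x_l(t)-\sigma_lx_1|&\le\theta &&\text{for }t\ge T_l+\theta T_L.
\end{aligned}
$$

For $S=I$, the last token thus arrives at depth

$$
(1+o(1))\,\frac{\frac12\ln D+(1-\lambda)^2L}{\lambda\ln2}.
$$

**Proof strategy.** We measure depth in units of $1/\omega$ and expand each $\sigma_lx_l(t)$ in the reflected initial tokens.

*Step 1 (plateau).* Interactions between neighbors grow at rate $1$. Negative coefficients grow only at rate $\lambda$, so they are still polynomially small when the tokens start to move. This suffices for short prompts.

*Step 2 (renewal).* A token could lose its predecessor because the predecessor moves away, or because older tokens pull it elsewhere. When the two are nearly orthogonal, each older token contributes essentially to only one of these effects. For $a>1$, their combined strength is too small.

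*Step 3 (long-time control).* A nearly nonnegative unit vector in $\mathbb R^L$ has coordinate sum between $1/2$ and $\sqrt L$. This bounds the propagator that transports the errors.

*Step 4 (front).* Powers of the row sums of this propagator, multiplied by traveling exponentials, give barriers with matching speeds.

## 4 An Application – Long-Range Dependence from Short Memory

Write $A_{lk}=a_{lk}\,x_l^\top Sx_k$ for the hidden attention.

**Corollary 4.1.** *Under the assumptions of Theorem 3.2, the following hold.*

*(a) With probability tending to one, for all $k<l$ and all large $t$,*

$$
\operatorname{sign}A_{lk}(t)=\prod_{i=k+1}^l\operatorname{sign}A_{i,i-1}(0).
$$

*(b) If $S=I$ and $l\ge3$, then $\mathbb P\big(s_l=\operatorname{sign}\langle x_l(0),x_1\rangle\big)\to1/2$.*

*(c) Let $S=I$ and $1<j<L$, and replace $x_j(0)$ by an independent copy. With probability tending to $1/2$ all of $s_{j+1},\dots,s_L$ change, and with probability tending to $1/2$ none of them does.*

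*Proof.* Part (a) follows from Theorem 3.2, because $x_1^\top Sx_1>0$ on the event of Lemma B.1 below.

For unit vectors $p,q$ and a uniform $x$, the mean of $\operatorname{sign}\langle x,p\rangle\operatorname{sign}\langle x,q\rangle$ is $\frac2\pi\arcsin\langle p,q\rangle$. This tends to zero in probability when $p,q$ are independent and uniform. For (b), average $\sigma_l\operatorname{sign}\langle x_l(0),x_1\rangle$ over $x_1$, with $p=x_2(0)$ and $q=x_l(0)$.

For (c), every $\sigma_l$ with $l>j$ depends on $x_j(0)$ through the same product of two signs. By the same identity, this product is asymptotically unbiased given the other tokens. ∎

## 5 Conclusion and Limitation

In the wide regime, the two clusters of Mamba dynamics record the prefix parities of the signs on the subdiagonal of the initial hidden attention. For $a>1$, these parities are written out from left to right at an explicit speed.

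**Limitation.** We have not proved the polynomial-length results for $a\le1$. Our exponent $c$ is small and not optimized. Assumption (2) excludes step sizes that vary by order one along the prompt, as well as independent centered Gaussian $S_B$ and $S_C$. The results concern the continuous-depth model (1), and we make no claim about trained networks.

## References

[1] A. Ali, I. Zimerman, L. Wolf. The hidden attention of Mamba models. arXiv:2403.01590.

[2] A. M. Alidou, J. Baligács, J. Hązła. Geometric opinion exchange polarizes in every dimension. arXiv:2510.08190.

[3] A. Cheng, A. Eslamian, J. Cheng, M. Zargham, Q. Cheng. Finite-depth analysis and simple training-free tangent-step control for Mamba. arXiv:2612.49810.

[4] T. Dao, A. Gu. Transformers are SSMs. ICML, 2024.

[5] F. W. Gehring. The $L^p$-integrability of the partial derivatives of a quasiconformal mapping. *Acta Math.* 130, 1973.

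[6] B. Geshkovski, C. Letrouit, Y. Polyanskiy, P. Rigollet. A mathematical perspective on Transformers. arXiv:2312.10794.

[7] R. Grazzi et al. Unlocking state-tracking in linear RNNs through negative eigenvalues. ICLR, 2025.

[8] A. Gu, T. Dao. Mamba: Linear-time sequence modeling with selective state spaces. arXiv:2312.00752.

[9] J. Hązła, Y. Jin, E. Mossel, G. Ramnarayan. A geometric model of opinion polarization. arXiv:1910.05274.

[10] N. Karagodin, Y. Polyanskiy, P. Rigollet. Clustering in causal attention masking. arXiv:2411.04990.

[11] S. Marvel, J. Kleinberg, R. Kleinberg, S. Strogatz. Continuous-time model of structural balance. *PNAS* 108, 2011.

[12] T. T. Nguyen, M.-K. Nguyen-Nhat, D.-T. Pham, H.-S. Do, T. M. Nguyen, T. N. Vo. First-token attraction in Mamba dynamics. arXiv:2611.08303.

[13] Y. Sarrof, Y. Veitsman, M. Hahn. The expressive capacity of state space models: A formal language perspective. NeurIPS, 2024.

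[14] T. N. Vo et al. Demystifying the token dynamics of deep selective state space models. ICLR, 2025.

---

## A Related Works

**Token dynamics and clustering.** The spherical model of attention is studied in [6], and its causal version in [10]. Vo et al. [14] treat Mamba without normalization, and Nguyen et al. [12] introduce the system studied here.

The closest quantitative work is by Cheng et al. [3]. They consider discrete layers and allow nonsymmetric, layer-dependent matrices. Under a positivity condition on sign-adjusted interactions and further uniformity assumptions, they show that linear depth suffices. Their Proposition 2 has $s_l=\operatorname{sign}\langle x_l(0),x_1\rangle$, and Corollary 4.1(b) shows that this formula fails for random prompts.

**Polarization.** Antipodal clusters also arise in geometric opinion models [2, 9]. In the structural balance model of Marvel et al. [11], the leading eigenvector of the initial matrix determines the factions. Step 1 shares the idea that the fastest instability selects the partition. Here there are $L-1$ equally fast modes, one for each pair of neighbors.

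**Parity in state space models.** At fixed depth and finite precision, state space models with nonnegative transitions cannot compute parity at all lengths [7, 13]. This is consistent with our results, in which the depth grows with the length.

**Tools.** Lemma B.3 is a version of the cone arguments in [12, Proposition 3.7] and [3, Proposition 2], which parallel the hemisphere argument in [6]. Exponential barriers are standard in propagation estimates. The exponent close to one in Proposition B.6 is inspired by Gehring's self-improvement argument [5].

## B Theoretical Results

**Notation.** Throughout, $\varepsilon$ is sufficiently small, and

$$
N=L+\ln(1/\varepsilon),\qquad \zeta=\varepsilon^{\min(\chi,\,1-\lambda)/2}.
$$

The constants $C$, and those implicit in $O(\cdot)$, depend only on $a$ and $\chi$ and may change between occurrences. In both cases of Theorem 3.2 we have $N\to\infty$ and $N\le2\varepsilon^{-c}$. We use $N^C\sqrt\zeta\to0$ for finitely many exponents $C$, and take $c$ small enough to guarantee this.

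Positive and negative parts $z^\pm\ge0$ of vectors are taken coordinatewise. Differential inequalities for Lipschitz functions hold almost everywhere.

### B.1 Reduction to Coefficient Space

Write $x_l(0)=g_l/|g_l|$ with independent standard Gaussian vectors $g_l$. Let $\Gamma$ be the $D\times L$ matrix with columns $\sigma_lg_l/\sqrt D$. Define $E$ and $E'$ by

$$
\Gamma^\top S\Gamma=\frac{\operatorname{tr}S}{D}(I+E),\qquad \Gamma^\top\Gamma=I+E'.
$$

**Lemma B.1.** *With probability at least $1-8/N$,*

$$
\|E\|,\|E'\|\le N^2\varepsilon,\qquad
|\Gamma^\top\alpha|\le N\varepsilon^\chi,\qquad
E_{l,l-1}\ge N^{-4}\varepsilon\quad(2\le l\le L).
$$

*Proof.* Every entry of $E$ or $E'$ has second moment at most $2\varepsilon^2$, and $\mathbb E|\Gamma^\top\alpha|^2\le L\varepsilon^{2\chi}$. By Markov's inequality, the norm bounds fail with probability at most $4/N^2+1/N$.

By the choice of signs, $E_{l,l-1}=|g_l^\top Sg_{l-1}|/\operatorname{tr}S$. The numerator is distributed as $|Z|\,|Sg|$, where $Z$ and $g$ are independent standard Gaussians in $\mathbb R$ and $\mathbb R^D$. If $\varsigma_i$ are the singular values of $S/\|S\|_F$, the exponential Markov inequality gives

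$$
\mathbb P\big(|Sg|\le\delta\|S\|_F\big)\le e^{1/2}\prod_i(1+\varsigma_i^2/\delta^2)^{-1/2}\le2\delta.
$$

Also $\mathbb P(|Z|\le\delta)\le\delta$. Take $\delta=N^{-2}$ and sum over $l$. ∎

Until the end of Section B.5 we work on this event, and the argument is deterministic. We also rescale depth, writing $t$ for $\omega t$.

Each $x_l(t)$ stays in the span of $g_1,\dots,g_l$. Hence $\sigma_lx_l=\Gamma y_l/|\Gamma y_l|$ for a unique unit vector $y_l=(y_{l1},\dots,y_{ll},0,\dots,0)\in\mathbb R^L$. We have $y_l(0)=e_l$ and $y_1\equiv e_1$.

The reflected tokens $\sigma_lx_l$ solve (1) with the same functions $a_{lk}(t)$. Substituting, and using $|y_l|=1$ to determine the radial term, gives

$$
\dot y_l=\sum_{k<l}b_{lk}y_k-r_ly_l,\qquad
b_{lk}=w_{lk}\,y_l^\top(I+E)y_k,\qquad
r_l=\sum_{k<l}b_{lk}U_{lk}.
\tag{3}
$$

Here $U_{lk}=\langle y_l,y_k\rangle$ and $w_{lk}=a_{lk}/(\lambda\ln2\,|\Gamma y_k|^2)$. Since $|\Delta(x_i)-\ln2|\le2|\Gamma^\top\alpha|$, Lemma B.1 yields

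$$
\|E\|,\|E'\|\le\zeta,\qquad
\Big|\ln\frac{w_{lk}}{\lambda^{l-k-1}}\Big|\le\zeta(l-k),\qquad
\sum_{k<l}\big|b_{lk}-\lambda^{l-k-1}U_{lk}\big|\le C\zeta.
\tag{4}
$$

Along the solution, define

$$
(\mathcal Lf)_l=\sum_{k<l}b_{lk}^+(f_k-f_l),\qquad
V_l=\sum_{k<l}b_{lk}^+(1-U_{lk}),\qquad
\beta_l=\sum_{k<l}b_{lk}^-,
$$

and

$$
(\mathcal Gf)_l=(\mathcal Lf)_l+V_lf_l=\sum_{k<l}b_{lk}^+(f_k-U_{lk}f_l).
$$

Note that $0\le V_l\le C$. Both $\mathcal L$ and $\mathcal G$ have nonnegative off-diagonal entries. Their propagators are therefore nonnegative and satisfy the comparison principle. Equation (3) reads

$$
\dot y_l=(\mathcal Gy)_l-\mathbf P_{y_l}\sum_{k<l}b_{lk}^-y_k,
\tag{5}
$$

and the last term has norm at most $\beta_l$.

Let $n_l=|y_l^-|$. The map $z\mapsto|z^-|$ is sublinear and $1$-Lipschitz. Applying it to an Euler step of (5) gives

$$
\dot n_l\le(\mathcal Gn)_l+\Big|\sum_{k<l}b_{lk}^-y_k\Big|.
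\tag{6}
$$

### B.2 The Plateau Selects the Parity

Set $t_0=\ln(1/\varepsilon)-10\ln N$.

**Lemma B.2.** *On $[0,t_0]$ we have $|y_l-e_l|\le CN^{-8}$ and $n_l\le\zeta$. Moreover, $U_{l,l-1}(t_0)\ge N^{-15}$ for all $l\ge2$.*

*Proof.* Put $d=\max_l|y_l-e_l|$ and $h(t)=N^2\varepsilon e^t$. On $[0,t_0]$, both $h$ and its integral are at most $N^{-8}$. Also $\zeta t_0\to0$.

*Displacement.* For $k<l$ we have $U_{lk}=y_{lk}+\langle y_l-e_l,y_k-e_k\rangle$. Therefore

$$
b_{lk}=w_{lk}\big(y_{lk}+E_{lk}+O(d^2+d\|E\|)\big),\qquad
\dot y_l=\sum_{k<l}w_{lk}y_{lk}e_k+O(d^2+\|E\|).
$$

As $w_{lk}\le1+2\zeta$, it follows that $\dot d\le(1+2\zeta+Cd)d+CN^2\varepsilon$. While $\int_0^td\le1$, Grönwall's inequality gives $d\le Ch$. This bound keeps the integral below $1$, so it holds on all of $[0,t_0]$.

*Neighbors.* Let $q=y_{l,l-1}+E_{l,l-1}$. Then $b_{l,l-1}=w_{l,l-1}q+O(h^2)$, and

$$
\dot q=\dot y_{l,l-1}=b_{l,l-1}\,y_{l-1,l-1}-r_l\,y_{l,l-1}=w_{l,l-1}\,q+O(h^2).
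$$

Since $q(0)\ge N^{-6}h(0)$, integration gives

$$
q\ge\tfrac12N^{-6}h-Ch^2\ge\tfrac14N^{-6}h.
$$

Thus $b_{l,l-1}>0$ on $[0,t_0]$, and

$$
U_{l,l-1}(t_0)\ge\tfrac14N^{-14}-\zeta-CN^{-16}\ge N^{-15}.
$$

*Negative parts.* Let $n_*=\max_ln_l$. For $k<l$,

$$
U_{lk}=y_{lk}y_{kk}+\sum_{j<k}y_{lj}y_{kj}\ge-y_{lk}^--2dn_*.
$$

Hence $b_{lk}^-\le w_{lk}(y_{lk}^-+2dn_*+\|E\|)$. We have just shown that $b_{l,l-1}^-=0$, and all remaining weights are at most $\lambda+C\zeta$. Writing $y_k=e_k+O(d)$ and using orthogonality of the $e_k$, we get

$$
\Big|\sum_kb_{lk}^-y_k\Big|\le(\lambda+C\zeta+Ch)\,n_*+CN^2\varepsilon.
$$

Also $(\mathcal Gn)_l\le Chn_*$. Now (6) and Grönwall's inequality give

$$
n_*\le CN^2\varepsilon e^{\lambda t_0}\le CN^2\varepsilon^{1-\lambda}\le\zeta.\qquad∎
$$

For $t\ge t_0$, let $\bar n(t)=\zeta+\max_l\sup_{s\le t}n_l(s)$. The definitions, together with (4) and (6), give

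$$
\langle y_k(s),y_j(s')\rangle\ge-2\bar n(t)\ \ (s,s'\le t),\qquad
\beta_l\le C\bar n,\qquad
\bar n(t)\le2\zeta e^{C(t-t_0)}.
\tag{7}
$$

For $j<l$, equation (3) gives

$$
\dot U_{lj}=\sum_{k<l}b_{lk}U_{kj}+\sum_{k<j}b_{jk}U_{lk}-(r_l+r_j)U_{lj}.
\tag{8}
$$

By (7), any collection of terms from the two sums totals at least $-C\bar n$. Keeping only the term $k=l-1$ of the first sum yields

$$
\dot U_{lj}\ge U_{l,l-1}U_{l-1,j}-CU_{lj}-C\bar n.
\tag{9}
$$

### B.3 Positive Cones and Short Prompts

**Lemma B.3.** *Suppose that $y_i^\top(I+E)y_j>0$ for all $i,j$ at some time $s$. Then all tokens remain in the convex cone $K$ generated by $y_1(s),\dots,y_L(s)$, and $y_l(t)\to e_1$ exponentially.*

*Proof.* By compactness, the bilinear form is bounded below by a positive constant on pairs of unit vectors in $K$. While all $b_{lk}\ge0$, equation (3) keeps the tokens in $K$. While the tokens are in $K$, the $b_{lk}$ are bounded below by a positive constant. Both properties therefore persist for all time.

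Let $\ell(y)=y^\top(I+E)e_1$ and $z_l=y_l/\ell(y_l)$. Then

$$
\dot z_l=\sum_{k<l}b_{lk}\frac{\ell(y_k)}{\ell(y_l)}(z_k-z_l).
$$

The coefficients are bounded above and away from zero, uniformly in time. Induction on $l$ shows that $z_l\to z_1$ exponentially. ∎

**Proof of Theorem 3.2(ii).** In this case $N^{18L}\le\varepsilon^{-36c}$, so $N^{-18L}\ge\sqrt\zeta$ for small $c$. On $[t_0,t_0+1]$, inequality (7) gives $\bar n\le C\zeta$. Lemma B.2 and (9) then give $U_{l,l-1}\ge N^{-16}$ on this interval.

We claim that $U_{l,l-j}\ge N^{-18j}$ on $[t_0+j/N,\,t_0+1]$ whenever $1\le j<l$. If this holds for $j-1$, integrating (9) over an interval of length $1/N$ gives

$$
U_{l,l-j}\ge e^{-C}N^{-17}N^{-18(j-1)}-C\zeta\ge N^{-18j}.
$$

At time $t_0+1$, all overlaps are thus at least $\sqrt\zeta>\|E\|$. Lemma B.3 applies. ∎

### B.4 Neighbors Stay Aligned in Long Prompts

In this section and the next we assume condition (i), so $\lambda<1/2$.

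**Lemma B.4 (Renewal inequality).** *There are $\tau_0,\eta,u_*>0$, depending only on $a$ and $\chi$, such that $u=U_{l,l-1}$ satisfies*

$$
u(t)\ge\min\Big\{(1+\eta)\min_{[t-\tau_0,t]}u,\ u_*\Big\}-C\bar n(t)
\qquad(t\ge t_0+\tau_0).
$$

*Proof.* Fix $\nu$ with $\frac1{2(1-\lambda)}<\nu<1$. Choose $\tau_0$ and $\eta>0$ so that

$$
\nu^{-1}\big(1-e^{\pi/2-\nu\tau_0}\big)=1+2\eta.
$$

The constant $u_*$ is chosen last, and no $C$ in this proof depends on it. Let $\underline u=\min_{[t-\tau_0,t]}u$. We may assume $\underline u\ge0$, $u(t)\le u_*$ and $\bar n(t)\le u_*$, since otherwise the claim is immediate with $C\ge3$.

Put

$$
Q=\sum_{k\le l-2}\lambda^{l-2-k}\,|U_{lk}U_{l-1,k}|.
$$

Keeping the second sum in (8) gives $\dot u\ge Q-Cu-C\bar n$. Integrating up to time $t$ shows that

$$
\max_{[t-\tau_0,t]}u+\int_{t-\tau_0}^tQ\le Cu_*.
\tag{10}
$$

By (3) and (4),

$$
\begin{aligned}
|\dot y_{l-1}|&\le\sum_{k\le l-2}\lambda^{l-2-k}\,|U_{l-1,k}|\sqrt{1-U_{l-1,k}^2}+C\zeta\le\nu,\\
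r_l&\le u^2+\sum_{k\le l-2}\lambda^{l-2-k}\,\lambda U_{lk}^2+C\zeta.
\end{aligned}
$$

For $p,q\in[0,1]$ we have

$$
\lambda p^2+q\sqrt{1-q^2}\le\tfrac12p^2+\tfrac12(1-p^2)+p^2q\le\tfrac12+pq.
$$

Applying this with $p=|U_{lk}|$ and $q=|U_{l-1,k}|$ gives

$$
r_l+|\dot y_{l-1}|\le\nu+u^2+Q.
\tag{11}
$$

Define $Y(\tau)=\int_{t-\tau}^t|\dot y_{l-1}|$ and $X(\tau)=\nu\tau-Y(\tau)$. Both functions are nondecreasing. Let $\tau_1$ be the first $\tau\le\tau_0$ with $Y(\tau)=\pi/2$, or $\tau_0$ if there is none. For $\tau\le\tau_1$,

$$
\int_{t-\tau}^tr_l\le X(\tau)+Cu_*,\qquad
\langle y_{l-1}(t-\tau),y_{l-1}(t)\rangle\ge\cos Y(\tau).
$$

The first inequality follows from (10) and (11). The second holds because $Y$ is the length of a path on the sphere.

Duhamel's formula for (3) is

$$
y_l(t)=e^{-\int_{t-\tau_1}^tr_l}\,y_l(t-\tau_1)+\int_{t-\tau_1}^te^{-\int_s^tr_l}\sum_{k<l}b_{lk}(s)\,y_k(s)\,ds.
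$$

Take the inner product with $y_{l-1}(t)$. Keep the term $k=l-1$ and bound the others by (7). This gives

$$
u(t)\ge\underline u\,e^{-Cu_*}\int_0^{\tau_1}e^{-X}\cos Y\,d\tau-C\bar n(t).
$$

On $[0,\pi/2]$ we have $1-\sin Y\le\cos Y$, so

$$
-\frac{d}{d\tau}\Big[e^{-X}(1-\sin Y)\Big]
=e^{-X}\big[(1-\sin Y)X'+(\cos Y)\,Y'\big]\le\nu e^{-X}\cos Y.
$$

The function $e^{-X}(1-\sin Y)$ equals $1$ at $\tau=0$ and is at most $e^{\pi/2-\nu\tau_0}$ at $\tau_1$. The integral is therefore at least $1+2\eta$. Choose $u_*$ so that $e^{-Cu_*}(1+2\eta)\ge1+\eta$. ∎

Set $t_3=t_0+3N$ and $R=\lceil2\log_2N\rceil$, so that $\lambda^R\le N^{-2}$.

**Proposition B.5.** *There are $\rho=\rho(a,\chi)\in(0,1)$ and $t_2\in[t_0,t_0+C\ln N]$ such that:*

*(a) $\bar n(t_3)\le\sqrt\zeta$;*

*(b) $U_{l,l-j}\ge\rho^j$ on $[t_2,t_3]$ for $1\le j\le\min(R,l-1)$;*

*(c) for $t_0\le s\le t\le t_3$, the propagator $G(t,s)$ of $\dot f=\mathcal Gf$ has all row sums in $[1,3\sqrt N]$.*

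*Proof.* Let $t^*$ be the largest time in $[t_0,t_3]$ with $\bar n(t^*)\le\sqrt\zeta$. The first three claims concern times up to $t^*$.

**Claim 1.** *We have $U_{l,l-1}\ge u_*/2$ from a time $t_1\le t_0+C\ln N$ onward.*

Let

$$
\phi(t)=\min\big\{N^{-16}(1+\eta)^{(t-t_0-\tau_0)/(2\tau_0)},\ u_*/2\big\}.
$$

Lemma B.2 and (9) give $U_{l,l-1}>\phi$ on $[t_0,t_0+\tau_0]$. Suppose equality first occurs at a later time $t$. The minimum of $U_{l,l-1}$ on the preceding window is at least $\phi(t-\tau_0)\ge(1+\eta)^{-1/2}\phi(t)$. Since $\phi(t)\ge N^{-16}$, Lemma B.4 gives

$$
U_{l,l-1}(t)\ge\min\{\sqrt{1+\eta},2\}\,\phi(t)-C\sqrt\zeta>\phi(t),
$$

a contradiction. Finally, $\phi$ reaches $u_*/2$ by time $t_0+C\ln N$.

**Claim 2.** *For $j\le R$, we have $U_{l,l-j}\ge\rho^j$ from time $t_1+j$ onward.*

Take $\rho=e^{-C}u_*/4$, with $C$ as in (9). The case $j=1$ follows from Claim 1. Inductively, integrating (9) over a unit interval gives $U_{l,l-j}\ge2\rho^j-C\sqrt\zeta$. This is at least $\rho^j$, because $\rho^R\ge N^{-C}$. We set $t_2=t_1+R$.

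**Claim 3.** *The row sums of $G(t,s)$ lie in $[1,3\sqrt N]$.*

The lower bound follows from $\mathcal G\mathbf 1=V\ge0$. For the upper bound, let $M_l=\sum_jy_{lj}$. Since $|y_l|=1$ and $|y_l^-|\le\sqrt\zeta$,

$$
\tfrac12\le1-2\sqrt{N\zeta}\le M_l\le\sqrt N.
$$

By (5) and (7), $\dot M\ge\mathcal GM-C\sqrt{N\zeta}\,M$. Hence, coordinatewise,

$$
\tfrac12\,G(t,s)\mathbf 1\le G(t,s)M(s)\le e^{CN^{3/2}\sqrt\zeta}M(t)\le\tfrac32\sqrt N\,\mathbf 1.
$$

**Claim 4.** *We have $t^*=t_3$.*

By (7), $\bar n(t_2)\le N^C\zeta<\sqrt\zeta$, so $t^*>t_2$. On $[t_2,t^*]$, Claim 2 shows that negative overlaps occur only at distances greater than $R$. Thus (4) and (7) give $\beta_l\le C\zeta+CN^{-2}\sqrt\zeta$. Duhamel's formula for (6), with Claim 3, now gives

$$
\bar n(t^*)\le\zeta+3\sqrt N\,\big(N^C\zeta+CN\zeta+CN^{-1}\sqrt\zeta\big)<\sqrt\zeta.
$$

By continuity, $t^*=t_3$. ∎

### B.5 The Speed of the Front

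Let $v=\sum_{j\ge1}j\lambda^{j-1}=(1-\lambda)^{-2}$, so that $1<v<4$.

**Proposition B.6.** *Fix $\theta\in(0,1)$. As $\varepsilon\to0$, the following limits hold uniformly in $l\ge2$ and in $t$:*

*(a) $y_{l1}(t)\to1$ for $t_0+l/v+\theta N\le t\le t_3$;*

*(b) $y_{l1}(t)\to0$ for $0\le t\le t_0+l/v-\theta N$.*

*Proof.* Put $f_l=y_{l1}$. On $[t_0,t_3]$, equation (5) and Proposition B.5 give

$$
f_1=1,\qquad f_l\ge-\sqrt\zeta,\qquad|\dot f_l-(\mathcal Gf)_l|\le C\sqrt\zeta.
$$

Let $m(t)=G(t,t_0)\mathbf 1$. Then $1\le m_l\le3\sqrt N$, and

$$
\frac{\dot m_l}{m_l}=\sum_{k<l}b_{lk}^+\Big(\frac{m_k}{m_l}-U_{lk}\Big).
\tag{12}
$$

*Proof of (a).* Let $v_-=(1-\theta/4)v$. Choose an integer $J$ large and then $\mu>0$ small, both independent of $\varepsilon$, so that

$$
\sum_{j\le J}\lambda^{j-1}(1-e^{-2\mu j})>2\mu v_-,\qquad
2\mu J\le\rho^J,\qquad
2\mu v_-<(\lambda\rho)^J.
\tag{13}
$$

On $[t_2,t_3]$, define

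$$
\Theta_1=0,\qquad\Theta_l=2\sqrt{m_l}\;e^{\mu(l-v_-(t-t_2))}\quad(l\ge2).
$$

Put $q_{l1}=1$, and $q_{lk}=1-e^{-2\mu(l-k)}$ for $k\ge2$. The AM–GM inequality gives $\Theta_k/\Theta_l\le\frac12(m_k/m_l+1-q_{lk})$. Combined with (12), this yields

$$
\frac{\dot\Theta_l-(\mathcal L\Theta)_l}{\Theta_l}\ge\frac12\sum_{k<l}b_{lk}^+(1-U_{lk}+q_{lk})-\mu v_-.
\tag{14}
$$

All terms of the sum are nonnegative. We check that the right side is positive for small $\varepsilon$.

- If $l\le J+1$, the term $k=1$ is at least $(\lambda\rho)^J-C\zeta$, which exceeds $2\mu v_-$.
- If $l>J+1$, keep the terms with $l-k\le J$. For these, $U_{lk}\ge\rho^J\ge q_{lk}$. The identity $U(1-U+q)=q+(1-U)(U-q)$ and (4) bound their sum below by $\sum_{j\le J}\lambda^{j-1}(1-e^{-2\mu j})-C\zeta$. This exceeds $2\mu v_-$ by (13).

Thus $\dot\Theta\ge\mathcal L\Theta$. The vector $F=\mathbf 1-f$ satisfies $\dot F\le\mathcal LF+C\sqrt\zeta$ and $F(t_2)\le\Theta(t_2)$. Since $\mathcal L\mathbf 1=0$, comparison gives

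$$
0\le F_l\le\Theta_l+CN\sqrt\zeta.
$$

In the range of (a), we have $l-v_-(t-t_2)\le-\theta N/4$. Hence $\Theta_l\to0$, which proves (a).

*Proof of (b).* For $t\le t_0$, use Lemma B.2. For later times, let $v_+=(1+\theta/2)v$. Choose $\kappa,\gamma\in(0,1)$ so small that

$$
\sum_{j\ge1}\lambda^{j-1}(e^{\kappa j}-1)<\kappa(1-\gamma)v_+.
$$

By (4) and dominated convergence, for small $\varepsilon$ and all $l$,

$$
\sum_{k<l}b_{lk}^+\big(e^{\kappa(l-k)}-1\big)\le\kappa(1-\gamma)v_+.
\tag{15}
$$

Set $\delta=\gamma/(3\sqrt N)$, and define

$$
\psi_l=e^{-\delta\kappa(l-1-v_+(t-t_0))},\qquad
\Xi_l=(m_l^{1-\delta}-\gamma)\,\psi_l.
$$

The weighted AM–GM inequality gives

$$
(m_k/m_l)^{1-\delta}e^{\delta\kappa(l-k)}\le(1-\delta)\,m_k/m_l+\delta e^{\kappa(l-k)}.
$$

Using this, (12), and $(\mathcal G\psi)_l\ge V_l\psi_l$, we obtain

$$
\frac{\dot\Xi_l-(\mathcal G\Xi)_l}{\psi_l}
\ge\delta\kappa v_+(m_l^{1-\delta}-\gamma)
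-\delta m_l^{1-\delta}\sum_{k<l}b_{lk}^+\big(e^{\kappa(l-k)}-1\big)
+(\gamma-\delta m_l^{1-\delta})V_l.
$$

The first two terms have a nonnegative sum, by (15) and $m_l\ge1$. The last term is nonnegative because $m_l\le3\sqrt N$. Thus $\dot\Xi\ge\mathcal G\Xi$.

At time $t_0$, Lemma B.2 gives $f_l\le\Xi_l/(1-\gamma)+CN^{-8}$ for all $l$, including $l=1$. By comparison and Proposition B.5(c),

$$
-\sqrt\zeta\le f_l\le\frac{\Xi_l}{1-\gamma}+C\sqrt N\,\big(N^{-8}+N\sqrt\zeta\big).
$$

In the range of (b), we have $l-1-v_+(t-t_0)\ge\theta N/4$. Therefore $\Xi_l\le3\sqrt N\,e^{-\gamma\kappa\theta\sqrt N/12}\to0$. ∎

**Proof of Theorems 3.2(i) and 3.4.** By Proposition B.6(a), $\max_l|y_l(t_3)-e_1|\to0$. Lemma B.3 therefore applies at time $t_3$, which proves Theorem 3.2(i). Since small spherical caps are convex, the same lemma extends Proposition B.6(a) to all $t\ge t_3$.

The bound $\|E'\|\le\zeta$ gives

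$$
|\sigma_l\langle x_l,x_1\rangle-y_{l1}|\le C\zeta.
$$

Finally, $t_0+l/v=\omega T_l-10\ln N$ and $\omega T_L\ge N/4$. Applying Proposition B.6 with $\theta/8$ and undoing the rescaling of depth proves Theorem 3.4. ∎

### B.6 Three Tokens

**Proof of Proposition 3.3.** After rescaling depth by $\omega$, the weights are exactly $1$ between neighbors and $\lambda$ between tokens $1$ and $3$. Reflecting $x_2$ changes neither $\sigma_3$ nor the trajectory of $x_3$. We may thus assume $\langle x_2(0),x_1\rangle=\sin\varphi$ with $\varphi\in(0,\pi/2)$.

Choose an orthonormal basis of the plane spanned by $x_1$ and $x_2(0)$ in which $x_1=(1,0)$ and $x_2(0)=(\sin\varphi,\cos\varphi)$. Then $x_2(t)$ is proportional to $(e^s,1)$, where $s=t+\ln\tan\varphi$.

The third token is the normalization of a solution of the linear equation with matrix $x_2x_2^\top+\lambda x_1x_1^\top$. The component of this solution orthogonal to the plane is constant. Its planar component solves $z'=H(s)z$, where

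$$
H(s)=\frac1{1+e^{2s}}\begin{pmatrix}e^{2s}&e^s\\e^s&1\end{pmatrix}+\begin{pmatrix}\lambda&0\\0&0\end{pmatrix}.
$$

The difference $H-\operatorname{diag}(1+\lambda,0)$ is integrable at $+\infty$. Hence $e^{-(1+\lambda)s}z(s)\to(\Lambda(z),0)$ for a linear functional $\Lambda$ on the space of solutions. Write $\Lambda(z)=\langle p(s),z(s)\rangle$, where $p'=-Hp$. The function $p$ depends only on $\lambda$.

Both coordinates of $p$ are positive. Indeed, nonzero nonnegative initial data immediately give $z_1>0$, and then $z_1'\ge H_{11}z_1$ gives $\Lambda(z)>0$. So almost surely

$$
s_3=\operatorname{sign}\langle p(\ln\tan\varphi),x_3(0)\rangle,\qquad
\sigma_3=\operatorname{sign}\langle x_2(0),x_3(0)\rangle.
$$

For $r\ge0$, the vector $P(r)=p(-r)$ solves $P'=H(-r)P$, and $H(-r)=\operatorname{diag}(\lambda,1)+O(e^{-r})$. Grönwall's inequality gives $|P|\le Ce^r$, and hence $P_1'\le\lambda P_1+C$. Positivity gives $P_i'\ge H_{ii}(-r)P_i$. Together these imply

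$$
P_1\asymp e^{\lambda r},\qquad P_2\asymp e^r.
$$

The angle between $p(\ln\tan\varphi)$ and $x_2(0)$ is $|\arctan(P_1/P_2)-\varphi|$, evaluated at $e^{-r}=\tan\varphi$. It is therefore of order $\varphi^{1-\lambda}$ as $\varphi\to0$, and at most $C\varphi^{1-\lambda}$ for every $\varphi$.

Given the first two tokens, the probability that $s_3\ne\sigma_3$ is this angle divided by $\pi$. The upper bound now follows from $\mathbb E\varphi^2\le C/D$ and Jensen's inequality. The lower bound follows because $\sqrt D\,\varphi$ converges in law to the absolute value of a standard Gaussian. ∎
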